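# Some Identifiable Policies Cannot Be Evaluated Without Subtraction

Claude

*Autonomous unpublished manuscript*

## Abstract

The calculus of actions evaluates a policy that responds to covariates $Z$ by reducing $P(y|\hat x,z)$ to sums, products and quotients of observed probabilities. We determine what this method misses. For finite variables and positive distributions, we give a necessary and sufficient condition for identifying a given plan of atomic, conditional, stochastic or STRIPS-like actions. Every identifiable effect of a plan is a linear combination of identifiable effects of atomic actions, but negative coefficients cannot always be avoided. For each even $d$ we construct a causal theory with $2d$ binary covariates in which an identifiable deterministic policy succeeds with probability arbitrarily close to 1. Every policy on those covariates whose effect has a subtraction-free formula, of any length, succeeds with probability at most $\frac12+2^{-d/2-1}$. For a binary action and $n$ binary covariates, of which at most a fixed number $d\ge2$ can be conditioned on identifiably, the worst-case ratio between the gains over a coin toss, with and without subtraction, is $\Theta(n^{(d-1)/2})$. Finally, deciding whether a plan on binary variables is identifiable is $\mathrm{C_=P}$-complete.

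## 1 INTRODUCTION

A physician proposes a rule that chooses a treatment $X$ from test results $Z$, and asks whether hospital records determine its effect on recovery $Y$. The answer in [Pearl 1994, Section 3.5] is to derive the effect $P(y|\hat x,z)$ of each treatment in each stratum, and then to average according to the rule. Identifiability of $P(y|\hat x,z)$ is necessary and sufficient for evaluating *all* rules that read $Z$. The physician, however, has asked about one rule.

Later work has kept the emphasis on classes of policies. The calculus is complete for atomic actions [Huang & Valtorta 2006, Shpitser & Pearl 2006a] and for their conditional effects [Shpitser & Pearl 2006b]. Tian [2008] treats sequential plans, and completeness theorems are available when policies are described by the variables they may read [Shpitser & Sherman 2018, Correa & Bareinboim 2020]. All these methods return formulas made of sums, products and quotients.

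A particular rule can be easier than its class. It may choose at random which test to read, or let the first test decide which one to read next. Such rules are evaluated by splitting into cases, and the resulting formulas are still free of subtraction. One might expect every identifiable rule to yield to some analysis of this kind.

This paper shows that the expectation fails, and by how much. There are theories in which an identifiable policy treats nearly every patient correctly, while the policies on the same covariates that have subtraction-free formulas are exponentially close to tossing a coin. The lower bound covers every such formula, however it was derived. We also show that subtraction is the only missing operation.

Subtraction appears in the calculus of Tikka et al. [2019], which uses context-specific independencies in addition to the graph. Kivva et al. [2026] study the incompleteness of the calculus for general identification problems. Here we stay in the classical setting, where the inputs are an ordinary causal graph and the full observational distribution.

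Section 2 reviews that setting. Section 3.2 gives the identification criterion. Sections 3.3 and 3.4 contain the examples, the lower bounds and the corresponding upper bounds. Section 3.5 determines the complexity of the criterion.

## 2 ACTIONS, PLANS AND IDENTIFIABILITY: A REVIEW

Let $G$ be a DAG whose observed variables $V$ have fixed finite ranges of size at least two. Its hidden variables are independent and parentless, with arbitrary finite ranges. A *causal theory* specifies the distribution of the hidden state $u$ and the tables $P(v_i|\mathbf{pa}_i,u)$. All theories are assumed *positive*, meaning that $P(v)>0$ for every observed state $v$.

Write $i\leftrightarrow j$ when $i$ and $j$ share a hidden parent. A nonempty set is *connected* if these links connect it, and the *districts* of $A\subseteq V$ are its maximal connected subsets. Let $\mathrm{pa}(A)$ be the set of observed parents of members of $A$; it may overlap $A$. The *sinks* of $A$ form the set $\mathrm{snk}(A)=A\setminus\mathrm{pa}(A)$.

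The effect of the atomic action that holds $V\setminus A$ fixed is

$$Q[A](v)=E_u\prod_{i\in A}P(v_i|\mathbf{pa}_i,u).$$

Thus $Q[V]=P$ and $Q[\emptyset]=1$. These functions have three properties [Tian & Pearl 2002]:

1. $Q[A]$ depends only on the variables in $A\cup\mathrm{pa}(A)$.
2. $Q[A]$ is the product of $Q[C]$ over the districts $C$ of $A$.
3. If $i\in\mathrm{snk}(A)$, then $\sum_{v_i}Q[A]=Q[A\setminus i]$.

If $A$ is numbered in topological order, they give, for each district $C$,

$$Q[C]=\prod_{i\in C}\frac{Q[\{1,\dots,i\}]}{Q[\{1,\dots,i-1\}]},\tag{1}$$

where every term on the right is a marginal of $Q[A]$.

A *plan* $\sigma$ visits $V$ in a topological order. Depending on the earlier values, it sets variable $i$ to $x$ with probability $\sigma_i(x|v_{<i})$, or leaves its mechanism alone with probability $\sigma_i(\mathit{idle}|v_{<i})$. The resulting distribution is

$$P_\sigma(v)=E_u\prod_i\big[\sigma_i(v_i|v_{<i})+\sigma_i(\mathit{idle}|v_{<i})P(v_i|\mathbf{pa}_i,u)\big].\tag{2}$$

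Plans include the conditional and stochastic actions of [Pearl 1994]. They also include its STRIPS-like actions, which set a variable when a precondition holds and are idle otherwise.

A quantity is *identifiable* if theories on $G$ that agree on $P$ agree on it. It has a *subtraction-free formula* if one expression, built from the numbers $P(v)$ and positive constants by addition, multiplication and division, equals it in every theory on $G$. The expression may have any length and may treat each value of each variable differently. Any derivation from $P$ by the three rules, marginalization, conditioning, the chain rule and nonnegative weighting of cases ends in such a formula. Every such formula can be written as a ratio of two nonzero polynomials with nonnegative coefficients.

## 3 A SIGNED CALCULUS OF PLANS

### 3.1 PRELIMINARY NOTATION

Let $\langle g\rangle$ denote the uniform average of a function $g(v)$. Call $g$ *centered* in $v_i$ if its average over $v_i$ is zero. Every $g$ has a unique orthogonal decomposition $g=\sum_{T\subseteq V}g^T$, in which the *component* $g^T$ depends only on $v_T$ and is centered in each variable of $T$. For $\pm1$ variables, $g^T$ is a multiple of $\chi_T=\prod_{i\in T}v_i$.

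Let $\mathcal L_A$ be the space of functions that depend only on $A\cup\mathrm{pa}(A)$ and are centered in each sink of $A$. Then

$$\mathcal L_A=\mathrm{span}\Big\{\prod_{i\in A}\varphi_i(v_i,\mathbf{pa}_i):\ \varphi_i\text{ centered in }v_i\Big\}.\tag{3}$$

To see this, expand each $\varphi_i$ into products of one-variable functions. The total factor in $v_j$ is an arbitrary centered function if $j$ is a sink, and a constant if $j\notin A\cup\mathrm{pa}(A)$. If $j\in\mathrm{pa}(A)$ the factor is arbitrary, because some centered function of $v_j$ vanishes nowhere.

Let $\mathrm{rem}(A)$ consist of the members of $A$ that have no child in their own district of $A$. For connected $C$ we have $\mathrm{rem}(C)=\mathrm{snk}(C)$, and in general

$$i\in\mathrm{rem}(A),\quad i\in A'\subseteq A\quad\Longrightarrow\quad i\in\mathrm{rem}(A').\tag{4}$$

Write $A\preceq S$ if $A$ can be reached from $S$ by repeatedly deleting a member of $\mathrm{rem}$ of the current set. By (4), $S\setminus B\preceq S$ for every $B\subseteq\mathrm{rem}(S)$. Deleting nodes in reverse topological order shows that $A\preceq S$ also holds when $A$ is a district of $S$, or when $A$ is *ancestral* in $S$, that is, $\mathrm{pa}(A)\cap S\subseteq A\subseteq S$.

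Call a set *good* if each of its districts $C$ satisfies $C\preceq V$, and *bad* otherwise. Every $A\preceq V$ is good. If $i\in\mathrm{rem}(A)$ lies in the district $C$, then

$$Q[A\setminus i]=Q[A]\,\frac{\sum_{v_i}Q[C]}{Q[C]}.$$

Together with (1) and Property 2, this gives a subtraction-free formula for $Q[A]$ whenever $A$ is good.

Finally, let $m_i$ be the size of the range of $i$, and put $R[A]=Q[A]\prod_{i\in A}m_i$. Expanding (2) gives

$$P_\sigma(y)=\sum_{S\subseteq V}\langle g_SR[S]\rangle,\tag{5}$$

where

$$g_S(v)=1[v_Y=y]\prod_{i\in S}\sigma_i(\mathit{idle}|v_{<i})\prod_{i\notin S}m_i\sigma_i(v_i|v_{<i}).$$

Set $\gamma_A=\sum_{S:\,A\preceq S}g_S$. This function is determined by the graph, the plan and the outcome $y$.

### 3.2 THE IDENTIFICATION CRITERION

**Theorem 3.1** *The effect $P_\sigma(y)$ is identifiable if and only if $\gamma_A^T=0$ for every bad set $A$ and every $T$ with $\mathrm{snk}(A)\subseteq T\subseteq A\cup\mathrm{pa}(A)$. In that case $P_\sigma(y)$ is a fixed linear combination of the identifiable atomic effects $Q[A](v)$, with $A$ good.*

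The proof uses coordinates in which the identifiable and unidentifiable parts of a theory vary independently. They are the functions

$$D[A]=\sum_{B\subseteq\mathrm{rem}(A)}(-1)^{|B|}R[A\setminus B]\tag{6}$$

for connected $A$. For good sets, they are a variant of the nested parameters of Evans and Richardson [2019].

**Lemma 3.2** *Suppose that functions $Q[A]$ are given for all $A\subseteq V$, or only for all $A\preceq V$, and satisfy $Q[\emptyset]=1$ and Properties 1–3. They need not come from a theory. Then, for sets in the given family, $D[C]\in\mathcal L_C$ whenever $C$ is connected, and*

$$R[S]=\sum_{A\preceq S}D[A],\qquad D[A]=\prod_{C\text{ a district of }A}D[C].\tag{7}$$

**Proof.** Each $K\subseteq S$ satisfies $\mathrm{rem}(A)\subseteq K\subseteq A$ for exactly one $A\preceq S$. (This is the usual interval partition of a convex geometry.) For existence, delete removable nodes outside $K$ for as long as possible. For uniqueness, let $A$ and $A'$ both qualify. If $A\not\subseteq A'$, consider the first member of $A$ deleted on the way to $A'$. By (4) it belongs to $\mathrm{rem}(A)\subseteq K\subseteq A'$, a contradiction. Hence $A\subseteq A'$, and by symmetry $A=A'$.

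Expand $\prod_{i\in S}r_i$ as $\sum_{K\subseteq S}\prod_{i\in K}(r_i-1)$, and group the terms by $A$:

$$\prod_{i\in S}r_i=\sum_{A\preceq S}\ \prod_{i\in\mathrm{rem}(A)}(r_i-1)\prod_{i\in A\setminus\mathrm{rem}(A)}r_i .$$

This is an identity of multilinear polynomials, so it remains true when each monomial $\prod_{i\in B}r_i$ is replaced by $R[B]$. That is the first part of (7). The second part follows from Property 2.

By Property 1, $D[C]$ depends only on $C\cup\mathrm{pa}(C)$. For a sink $i$ of $C$, pair the terms $B$ and $B\cup\{i\}$ in (6). By Property 3, each pair averages to zero over $v_i$. ∎

The next lemma covers bad sets as well as good ones. Its restriction to good sets is essentially the full-dimension theorem of Evans [2018], and its parity device comes from [Shpitser & Pearl 2006a].

**Lemma 3.3** *In the product of the spaces $\mathcal L_C$ over all connected $C$, every point sufficiently near $0$ equals $(D[C])_C$ for some theory on $G$.*

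**Proof.** Using (3), choose a basis of each $\mathcal L_C$ that consists of products $b=\prod_{i\in C}\varphi_{C,b,i}$. For each pair $(C,b)$, take a spanning tree of $C$. Give each tree link a new fair $\pm1$ coin, stored in a hidden parent of its two endpoints. Let $\xi_{C,b,i}$ be the product of the coins on the links at $i$. For nonempty $K\subseteq C$, the mean of $\prod_{i\in K}\xi_{C,b,i}$ is 1 if $K=C$. Otherwise it is 0, since some tree link leaves $K$.

Given small functions $\kappa_C=\sum_bt_{C,b}\,b$, factor $t_{C,b}=\prod_{i\in C}t_{C,b,i}$ into numbers of equal absolute value. Define

$$m_iP(v_i|\mathbf{pa}_i,u)=r_i=1+\sum_{C\ni i}\sum_b t_{C,b,i}\,\xi_{C,b,i}\,\varphi_{C,b,i}.$$

These tables are normalized, and they are positive for small $\kappa$. By independence of the coins, $E_u\prod_{i\in K}(r_i-1)$ is the sum, over all partitions of $K$ into connected sets $C'$, of $\prod\kappa_{C'}$. Hence

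$$D[C]=\sum_{\mathrm{snk}(C)\subseteq K\subseteq C}E_u\prod_{i\in K}(r_i-1)=\kappa_C+p_C,$$

where $p_C$ is a polynomial without constant term in the $\kappa_{C'}$ with $C'\subsetneq C$. By Lemma 3.2, $p_C$ takes values in $\mathcal L_C$ for small $\kappa$, and therefore for all $\kappa$. Solving in order of increasing $|C|$ gives a polynomial inverse of $\kappa\mapsto D$ that fixes $0$. So every small $D$ comes from a small $\kappa$. ∎

**Proof of Theorem 3.1.** By (5) and (7),

$$P_\sigma(y)=\sum_A\Big\langle\gamma_A\prod_{C\text{ a district of }A}D[C]\Big\rangle.\tag{8}$$

Regard (8) as a polynomial on $\prod_C\mathcal L_C$. The term for $A$ is linear in $D[C]$ for each district $C$ of $A$ and involves no other coordinates. Distinct terms therefore share no monomial. By (3), the term vanishes identically exactly when $\gamma_A$ is orthogonal to $\mathcal L_A$, which is the stated condition on its components.

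If all bad terms vanish, substituting (6) into the good terms gives the required linear combination. Otherwise (8) depends on a coordinate of $D[C]$ for some bad connected $C$. Lemma 3.3 then supplies two theories whose coordinates differ only there and whose values of $P_\sigma(y)$ differ. By (7), $R[V]$ involves only good coordinates, so these theories have the same $P$. ∎

**Corollary 3.4** *If a polynomial identity among the numbers $Q[A](v)$, $A\preceq V$, holds in all theories on $G$, then it holds for every family $(Q[A])_{A\preceq V}$ that satisfies $Q[\emptyset]=1$ and Properties 1–3.*

**Proof.** By (7), it is a polynomial identity in the good coordinates. By Lemma 3.3 it holds on an open set, and hence everywhere. ∎

We now specialize to a *single action* on a variable $X$, which reads a set $Z$ of nondescendants of $X$. All other variables are idle, and the outcome $Y$ is a variable outside $Z\cup\{X\}$. Write $\pi_x(z)=\sigma_X(x|z)$. We call the action a *policy* if it is never idle. Let

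$$\Delta=\{T\subseteq Z:\ P(y|\hat x,z_T)\text{ is identifiable for all values of its arguments}\}.$$

Let $A_T$ consist of $Y$, $T$ and their observed ancestors in the graph with $X$ deleted.

**Corollary 3.5** *A set $T$ belongs to $\Delta$ if and only if $A_T$ is good. The effect $P_\sigma(y)$ of a single action is identifiable if and only if $\pi_x^T=0$ for all $x$ and all $T\notin\Delta$.*

**Proof.** We have $P(y,z_T|\hat x)=P(y|\hat x,z_T)P(z_T)$, and the left side is a marginal of $Q[A_T]$. So $T\in\Delta$ if $A_T$ is good. The condition on the components is sufficient because

$$P_\sigma(y)=\sum_z\sigma_X(\mathit{idle}|z)P(y,z)+\sum_{x,T,z_T}\pi_x^T(z_T)P(y,z_T|\hat x).\tag{9}$$

Now suppose that $A=A_T$ is bad and that some $\pi_x^T\ne0$. The set $A$ is ancestral in $V\setminus X$, but $A\not\preceq V$. Hence $X\in\mathrm{pa}(A)$, and

$$\gamma_A=g_{V\setminus X}=m_X\,1[v_Y=y]\,\pi_{v_X}(z).$$

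This function has a nonzero component on $T\cup\{Y\}$ or on $T\cup\{X,Y\}$. Both sets lie between $\mathrm{snk}(A)$ and $A\cup\mathrm{pa}(A)$, so the effect is not identifiable.

Apply this to a policy that reads only $T$ and has a nonzero component on $T$. Its effect would be identifiable if $T$ were in $\Delta$. Thus $T\notin\Delta$ whenever $A_T$ is bad, and both assertions follow. ∎

### 3.3 EXAMPLE

For $d,k\ge2$, define a graph $G_{d,k}$ on $\pm1$ variables. There are $d$ *blocks* of $k$ covariates $Z_{j1},\dots,Z_{jk}$, and each covariate has an observed parent $W_{ja}$.

- The arrows among observed variables are $X\to Y$ and $W_{ja}\to Z_{ja}$.
- One hidden variable points to $X$ and all the $W$'s, which form the *left side*.
- One hidden variable points to $Y$ and all the $Z$'s, which form the *right side*.
- For each $j$ and each $a\ne b$, a separate hidden variable creates the link $W_{ja}\leftrightarrow Z_{jb}$.

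A *transversal* is a set containing one covariate from each block, and a *partial transversal* is a subset of one. We write $W_T$ for the observed parents of $T\subseteq Z$.

**Task-1, determine $\Delta$**

Here $A_T=\{Y\}\cup T\cup W_T$. If $T$ contains two covariates of one block, then $A_T$ and $A_T\cup\{X\}$ are connected. The node $X$ cannot be deleted while $A_T$ remains, since it has the child $Y$. So $A_T$ is bad.

If $T$ is a partial transversal, the ancestral set $A_T\cup\{X\}$ has the two districts $\{X\}\cup W_T$ and $\{Y\}\cup T$. Deleting $X$ shows that $A_T\preceq V$, and

$$P(y,z_T|\hat x)=\sum_{w_T}Q[A_T]=\sum_{w_T}P(w_T)\,P(y,z_T|x,w_T).\tag{10}$$

Thus $\Delta$ consists of the partial transversals.

**Task-2, evaluate a policy that reads every covariate**

In $G_{2,2}$, let

$$X=\tfrac12\,(Z_{11}Z_{21}+Z_{11}Z_{22}+Z_{12}Z_{21}-Z_{12}Z_{22}).\tag{11}$$

The right side, which is the expression of Clauser et al. [1969], always equals $\pm1$. The policy is therefore deterministic. It depends on all four covariates, and $P(y|\hat x,z)$ is not identifiable. Yet its effect is

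$$P_\sigma(y)=\tfrac12\sum_x\big[e_{11}(x)+e_{12}(x)+e_{21}(x)-e_{22}(x)\big],\tag{12}$$

where $e_{ab}(x)=P(y,\ Z_{1a}Z_{2b}=x\,|\,\hat x)$ is computed from (10).

**Task-3, remove the minus sign from (12)**

This task is impossible, and we can say exactly when tasks of its kind can be done. Call an event $Z_T=t$ a *cell* if $T$ is a transversal.

**Theorem 3.6** *Consider a single action on $X$ that reads $Z$ in $G_{d,k}$, and fix $y$.*

*(a) $P_\sigma(y)$ is identifiable if and only if each $\pi_x$ is a linear combination of indicators of cells.*

*(b) $P_\sigma(y)$ has a subtraction-free formula if and only if each $\pi_x$ is such a combination with nonnegative coefficients.*

Policy (11) prescribes both treatments within every cell, so it fails the condition in (b).

The proof builds a positive distribution that obeys all the equations implied by the graph, but at which the formula for the effect is negative. The function $\mu$ below is an unnormalized no-signalling box in the sense of Popescu and Rohrlich [1994], written as a signed measure as in [Abramsky & Brandenburger 2011].

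**Proof.** Part (a) follows from Corollary 3.5 and Task-1. If $\pi_x=\sum_{T,t}a_{x,T,t}\,1[z_T=t]$, then $P_\sigma(y)$ equals

$$\mathcal E=\sum_z\sigma_X(\mathit{idle}|z)P(y,z)+\sum_{x,T,t}a_{x,T,t}\sum_{w_T}Q[A_T](y,t,w_T,x).\tag{13}$$

By (10), this is subtraction-free when the coefficients are nonnegative.

For the converse, suppose that $P_\sigma(y)=N(P)/N'(P)$ in all theories, where $N$ and $N'$ are nonzero polynomials with nonnegative coefficients. By (a), Eq. (13) holds with some real coefficients. So all theories satisfy the polynomial identity

$$N(P)=N'(P)\,\mathcal E.\tag{14}$$

Assume that $\pi_{x_0}$ is not a nonnegative combination of cells. By Farkas' lemma there is a function $\mu(z)$ with $\langle\mu\pi_{x_0}\rangle<0$ whose average over every cell is nonnegative. For $T\subseteq Z$, let $\mu_T$ be the average of $\mu$ over the covariates outside $T$. After adding a small constant to $\mu$ and rescaling, we may assume that $0<\mu_T<1$ for every transversal $T$.

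*Step 1: a distribution.* For $0<\delta<1$, define $P^\circ$ as follows.

- $X=x_0$ with probability $\delta$.
- Given $X$, the blocks of $W$ are independent. With probability $\delta$ a block is uniformly random. Otherwise it is all $+1$ if $X\ne x_0$, and it has exactly one $+1$, uniformly placed, if $X=x_0$.
- $Z$ is uniform and independent of $(X,W)$.
- $Y=y$ with probability $\mu_{\tau(w)}(z)$ if $X=x_0$, and with probability $\delta$ otherwise. The transversal $\tau(w)$ selects in each block the first position where $w$ is $+1$, or position 1 if there is none.

This distribution is positive. For a partial transversal $T$,

$$P^\circ(y,z_T|x_0,w)=2^{-|T|}\mu_{\tau(w)\cap T}(z),$$

which depends only on the blocks of $w$ that $T$ meets. The blocks are independent given $X$. Hence, for all values of the variables,

$$P^\circ(v_Y,z_T|x,w_{T'})=P^\circ(v_Y,z_T|x,w_T)\tag{15}$$

whenever $T'\supseteq T$ and $T'\setminus T$ lies in blocks that $T$ misses.

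*Step 2: Properties 1–3.* Call $A$ *split* if $A\cap Z$ is a partial transversal and no link joins its left part $A^l$ to its right part $A^r$. Subsets of split sets are split.

If $A$ is ancestral in $V$ and not split, some link joins its two parts. Indeed, if $A$ contains $Z_{ja}$ and $Z_{jb}$ with $a\neq b$, it contains the link $W_{ja}\leftrightarrow Z_{jb}$. Such an $A$ is connected, so only sinks can be deleted from it, and deleting a sink leaves an ancestral set. By induction, every $A\preceq V$ is ancestral or split. For these sets define

$$Q^\circ[A]=\begin{cases}P^\circ(v_A)&\text{if $A$ is ancestral,}\\ P^\circ(v_{A^l})\,P^\circ(v_{A^r}|v_{\mathrm{pa}(A^r)})&\text{if $A$ is split.}\end{cases}$$

The two definitions agree when both apply. This follows from (15) if $Y\in A$, and otherwise from the independence of $Z$ from the left side.

Property 1 is immediate. Property 2 holds because the sets that are not split are connected, while the districts of a split set are its nonempty parts.

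Property 3 is ordinary marginalization when $A$ is ancestral, or when $A$ is split and the sink is on the left. If $A$ is split and the sink is on the right, we must also drop the parent of that sink from the conditioning set. Eq. (15) permits this if $Y$ remains in the set, and the independence of $Z$ permits it otherwise.

*Step 3: the sign.* By Corollary 3.4, identity (14) holds for $Q^\circ$. The value of (13) at $Q^\circ$ is therefore

$$\mathcal E^\circ=N(P^\circ)/N'(P^\circ)>0.$$

Now let $\delta\to0$. The idle term tends to zero because $P^\circ(y)\le2\delta$. The terms with $x\ne x_0$ also tend to zero. For a transversal $T$, the probability that $W_T$ is all $+1$ tends to 1. Given this event and $X=x_0$, the probability that $\tau(W)=T$ tends to 1. Hence

$$\sum_{w_T}P^\circ(w_T)P^\circ(y,t|x_0,w_T)\ \longrightarrow\ 2^{-d}\mu_T(t)=\langle\mu\,1[z_T=t]\rangle .$$

It follows that $\mathcal E^\circ\to\langle\mu\pi_{x_0}\rangle<0$, a contradiction. ∎

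### 3.4 THE COST OF AVOIDING SUBTRACTION

We next ask how much a decision maker loses by considering only policies with subtraction-free formulas. For a $\pm1$ action, a policy is described by $f=\pi_1-\pi_{-1}$, which takes values in $[-1,1]$. Its *gain* in a theory is the amount by which its probability of $Y=1$ exceeds that of the fair coin, $f=0$. The gain is linear in $f$.

**Theorem 3.7** *Let $0<\varepsilon<1$, and assume one of the following:*

*(a) $k=2$, $d$ is even, and $\beta=2^{-d/2}$;*

*(b) $k=4^m$ with $m\ge1$, $d\ge2$, and $\beta=k^{-(d-1)/2}$.*

*There is a theory on $G_{d,k}$ in which the fair coin succeeds with probability $\frac12$, some identifiable policy on $Z$ has gain $(1-\varepsilon)/2$, and every policy on $Z$ whose effect has a subtraction-free formula has gain at most $\beta(1-\varepsilon)/2$. In case (a) the identifiable policy is deterministic.*

The polynomials used in the proof are classical. The one in (a) is the Bell expression of Mermin [1990] and Ardehali [1992]. The one in (b) goes back to Bohnenblust and Hille [1931] and is the Forrelation form of Aaronson and Ambainis [2015]. The use of bent functions as extremal Forrelation instances is also known; see [Girish & Servedio 2025].

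**Proof.** In each case we construct $f^*:\{\pm1\}^Z\to[-1,1]$, a linear combination of the $\chi_T$ over transversals $T$. We also construct a joint distribution of $Z$ and a sign $\Theta$ such that $f^*(Z)=\Theta$ and

$$|E[\Theta\chi_T(Z)]|=\begin{cases}\beta&\text{if $T$ is a transversal,}\\0&\text{if $T$ is a smaller partial transversal.}\end{cases}\tag{16}$$

*Case (a).* Put $\omega=\prod_j(z_{j1}+\mathrm i z_{j2})/\sqrt2$. Each factor is an odd power of $e^{\mathrm i\pi/4}$, so $\omega\in\{\pm1,\pm\mathrm i\}$. Hence $f^*=\mathrm{Re}\,\omega+\mathrm{Im}\,\omega$ takes the values $\pm1$. Expanding the product gives each transversal the coefficient $\pm2^{-d/2}$, and gives no other terms. Take $Z$ uniform and $\Theta=f^*(Z)$.

*Case (b).* Index the positions of a block by $p=(p',p'')\in\mathbb F_2^m\times\mathbb F_2^m$, and regard block $j$ as a vector $z_j$. Let $H$ be the orthogonal matrix with entries $H_{pq}=k^{-1/2}(-1)^{p\cdot q}$. Put

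$$f^*(z)=k^{-1}\,z_d^{\top}H\,\mathrm{diag}(z_{d-1})\,H\cdots\mathrm{diag}(z_2)\,Hz_1,$$

with $d-1$ factors $H$. By the Cauchy–Schwarz inequality, $|f^*|\le1$.

Let $h(p)=(-1)^{p'\cdot p''+\alpha\cdot p+c}$, where the vector $\alpha$ and the bit $c$ are independent and uniform. Summing first over $p'$ gives

$$(Hh)(q)=(-1)^{(q+\alpha)'\cdot(q+\alpha)''+c},$$

so $Hh$ is also a $\pm1$ vector. Since $E[hh^\top]=I$, we have $E[h(p)(Hh)(q)]=H_{qp}$.

Take independent copies $h_1,\dots,h_{d-1}$ and an independent fair sign $\Theta$. With entrywise products, set

$$Z_1=h_1,\qquad Z_j=h_j\cdot Hh_{j-1}\quad(1<j<d),\qquad Z_d=\Theta\,Hh_{d-1}.$$

Then $\mathrm{diag}(Z_j)Hh_{j-1}=h_j$ for $1<j<d$, so $f^*(Z)=\Theta$. For the transversal with positions $p_1,\dots,p_d$,

$$E[\Theta\chi_T]=\prod_{j<d}E\big[h_j(p_j)(Hh_j)(p_{j+1})\big]=\pm k^{-(d-1)/2}.$$

If a partial transversal misses block $d$, the mean is zero because of $\Theta$. Otherwise, let $j$ be the last block it misses. Then $h_j$ occurs exactly once in the product, and its random sign makes the mean zero. This proves (16).

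*The theory.* Let the hidden parent of the right side carry $(\Theta,Z)$. Draw this pair from the distribution above with probability $1-\varepsilon$, and uniformly otherwise. Let $X$ and the $W$'s be independent fair signs, and let $Y=X\Theta$. This theory is positive, and a policy $f$ succeeds with probability $\frac12+\frac12E[\Theta f(Z)]$. The policy $f^*$ is identifiable by Theorem 3.6(a), and its gain is $(1-\varepsilon)/2$.

Expand the indicator $I$ of a cell into the functions $\chi_T$. By (16), in this theory

$$|E[\Theta I]|=(1-\varepsilon)\beta\,2^{-d}=(1-\varepsilon)\beta\,\langle I\rangle .$$

If a policy has a subtraction-free formula, Theorem 3.6(b) therefore gives $|E[\Theta\pi_x]|\le(1-\varepsilon)\beta\langle\pi_x\rangle$ for each $x$. Since $\pi_1+\pi_{-1}=1$, we obtain $|E[\Theta f]|\le(1-\varepsilon)\beta$. ∎

The next theorem limits the loss in every graph. It needs only policies that the method of [Pearl 1994] already evaluates.

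**Theorem 3.8** *In any graph, let $X$ and the $n$ covariates be $\pm1$ variables, and suppose every member of $\Delta$ has at most $d\ge1$ elements. If an identifiable policy has gain $\Gamma>0$ in a theory, then some policy $X=\pm\chi_T(Z)$ with $T\in\Delta$ has gain at least $\Gamma/\lambda$ in that theory, where*

$$\lambda=\min\{2^{n/2},\ B_d\,(n+1)^{(d-1)/2}\}$$

*and $B_d$ depends only on $d$. If the identifiable policy is deterministic, one may also take $\lambda=2^{d-1}$.*

**Proof.** By Corollary 3.5, $f=\sum_{T\in\Delta}c_T\chi_T$, so $f$ has degree at most $d$. Since the gain is linear, it suffices to show that $\sum|c_T|\le\lambda$. The bound $2^{n/2}$ follows from $\sum c_T^2\le1$.

The Bohnenblust–Hille inequality on the cube [Defant et al. 2019] states that every $f:\{\pm1\}^n\to[-1,1]$ of degree at most $d$ satisfies

$$\Big(\sum_T|c_T|^{2d/(d+1)}\Big)^{(d+1)/2d}\le B_d .$$

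There are at most $(n+1)^d$ terms, so Hölder's inequality gives the second bound.

Finally, the coefficients of a $\pm1$-valued function of degree at most $d$ are integer multiples of $2^{1-d}$ [O'Donnell 2014, Chapter 1]. In that case $\sum|c_T|\le2^{d-1}\sum c_T^2=2^{d-1}$. ∎

Fix $d\ge2$, and take the largest $k=4^m$ with $dk\le n$ in Theorem 3.7(b). The two theorems then show that the worst-case ratio of gains, with at most $n$ covariates, is $\Theta(n^{(d-1)/2})$. When the identifiable policy is deterministic and $d$ is even, the worst-case ratio lies between $2^{d/2}$ and $2^{d-1}$.

### 3.5 ACTIONS WITH PRECONDITIONS

Identifiability of an atomic action can be decided in polynomial time [Shpitser & Pearl 2006a]. For plans, the cancellations in Theorem 3.1 turn it into a counting problem.

The class $\mathrm{C_=P}$ consists of the problems that ask whether a sum of exponentially many polynomial-time computable integers is zero. Deciding whether a Boolean circuit accepts exactly half of its inputs is complete for this class [Wagner 1986, Fenner et al. 1994]. We assume that each $\sigma_i$ is given as a rational table over the variables it reads.

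**Theorem 3.9** *For binary observed variables, deciding whether $P_\sigma(y)$ is identifiable is $\mathrm{C_=P}$-complete. It remains so for plans of STRIPS-like actions whose preconditions mention at most four variables each.*

**Proof.** By Theorem 3.1, identifiability is equivalent to

$$\sum_{A\text{ bad}}\ \sum_{\mathrm{snk}(A)\subseteq T\subseteq A\cup\mathrm{pa}(A)}\Big(\sum_{S:\,A\preceq S}\sum_vg_S(v)\chi_T(v)\Big)^2=0.$$

The relation $A\preceq S$ can be tested by greedy deletion, as in Lemma 3.2 with $K=A$. Expanding the square and clearing denominators therefore puts the problem in $\mathrm{C_=P}$.

For hardness, take a circuit with gates of fan-in at most two. Introduce a $\pm1$ variable for each input and each gate, and a duplicate of every one of these except the output. Call the variables $Z_1,\dots,Z_n$. Let $\phi$ be a 3-CNF formula stating that the gates compute correctly and that duplicates agree. Each input to the circuit extends to exactly one satisfying assignment, on which $\chi_Z$ equals the output. So the circuit accepts exactly half of its inputs if and only if $\langle1[\phi]\,\chi_Z\rangle=0$.

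Use the graph with the arrow $X\to Y$ and the links

$$X\leftrightarrow Z_1\leftrightarrow\cdots\leftrightarrow Z_n\leftrightarrow Y .$$

Here $A_T=\{Y\}\cup T$ is bad exactly when $T=Z$. By Corollary 3.5, the effect $P_\phi(y)$ of the action "set $X=1$ if $\phi$" is identifiable exactly when $\langle1[\phi]\,\chi_Z\rangle=0$.

To shorten the precondition, add isolated variables $F_1,\dots,F_s$, one for each clause. The plan sets $F_j=1$ if clause $j$ is false, or if $j>1$ and $F_{j-1}=1$. It sets $X=1$ if $F_s=-1$. This last action fires exactly when $\phi$ holds and the undisturbed mechanisms of all the $F_j$ give $-1$. Hence

$$P_\sigma(y)=(1-\rho)P(y)+\rho P_\phi(y),\qquad\rho=\prod_jP(F_j=-1)>0.$$

Since $\rho$ is determined by $P$, the effect $P_\sigma(y)$ is identifiable if and only if $P_\phi(y)$ is. ∎

The polynomial hierarchy is contained in $\mathrm{NP}^{\mathrm{C_=P}}$ [Toda 1991, Torán 1991]. Unless the hierarchy collapses, no sound calculus with efficiently checkable steps can certify all identifiable plans by derivations of polynomial length.

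## 4 CONCLUSIONS

For finite variables and positive distributions, the treatment of policies in [Pearl 1994] can be extended to a complete one by allowing linear combinations of atomic effects. The graphs $G_{d,k}$ separate three classes of policies on $Z$:

1. Policies that read a single identifiable set of covariates, which the original method evaluates.
2. Nonnegative combinations of cells, which are exactly the policies with subtraction-free formulas.
3. Signed combinations of cells, which are exactly the identifiable policies.

The third class can contain a nearly perfect policy when the second contains nothing appreciably better than chance.

We have characterized the second class only in $G_{d,k}$, and its description in an arbitrary graph remains open. So does the exact exponent for deterministic policies, which Theorems 3.7 and 3.8 place between $d/2$ and $d-1$.

### References

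Aaronson, S. & Ambainis, A. (2015). Forrelation: a problem that optimally separates quantum from classical computing. *STOC*.

Abramsky, S. & Brandenburger, A. (2011). The sheaf-theoretic structure of non-locality and contextuality. *New Journal of Physics* 13.

Ardehali, M. (1992). Bell inequalities with a magnitude of violation that grows exponentially with the number of particles. *Physical Review A* 46.

Bohnenblust, H. F. & Hille, E. (1931). On the absolute convergence of Dirichlet series. *Annals of Mathematics* 32.

Clauser, J., Horne, M., Shimony, A. & Holt, R. (1969). Proposed experiment to test local hidden-variable theories. *Physical Review Letters* 23.

Correa, J. & Bareinboim, E. (2020). General transportability of soft interventions: completeness results. *NeurIPS*.

Defant, A., Mastyło, M. & Pérez, A. (2019). On the Fourier spectrum of functions on Boolean cubes. *Mathematische Annalen* 374.

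Evans, R. (2018). Margins of discrete Bayesian networks. *Annals of Statistics* 46.

Evans, R. & Richardson, T. (2019). Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli* 25.

Fenner, S., Fortnow, L. & Kurtz, S. (1994). Gap-definable counting classes. *Journal of Computer and System Sciences* 48.

Girish, U. & Servedio, R. (2025). Forrelation is extremally hard. Preprint.

Huang, Y. & Valtorta, M. (2006). Pearl's calculus of intervention is complete. *UAI*.

Kivva, Y., Novik, A. & Kiyavash, N. (2026). On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916.

Mermin, N. D. (1990). Extreme quantum entanglement in a superposition of macroscopically distinct states. *Physical Review Letters* 65.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Pearl, J. (1994). A probabilistic calculus of actions. *UAI*.

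Popescu, S. & Rohrlich, D. (1994). Quantum nonlocality as an axiom. *Foundations of Physics* 24.

Shpitser, I. & Pearl, J. (2006a). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.

Shpitser, I. & Pearl, J. (2006b). Identification of conditional interventional distributions. *UAI*.

Shpitser, I. & Sherman, E. (2018). Identification of personalized effects associated with causal pathways. *UAI*.

Tian, J. (2008). Identifying dynamic sequential plans. *UAI*.

Tian, J. & Pearl, J. (2002). On the testable implications of causal models with hidden variables. *UAI*.

Tikka, S., Hyttinen, A. & Karvanen, J. (2019). Identifying causal effects via context-specific independence relations. *NeurIPS*.

Toda, S. (1991). PP is as hard as the polynomial-time hierarchy. *SIAM Journal on Computing* 20.

Torán, J. (1991). Complexity classes defined by counting quantifiers. *Journal of the ACM* 38.

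Wagner, K. (1986). The complexity of combinatorial problems with succinct input representation. *Acta Informatica* 23.
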